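# The Efficiency Ceiling of Counting Process Inverse Regression under Proportional Hazards

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward and inverse regression equations of Sun, Zhu, Wang and Zeng estimate a $d$-dimensional central subspace from censored data by multiplying the covariates by functions of time. We ask how efficient any choice of these functions can be. Efficiency is the geometric mean of the eigenvalue ratios between the semiparametric bound and the sandwich covariance. Suppose that hazards are proportional, with an arbitrary link, and that every subject is still at risk at the end of follow-up with probability at least $\eta$. Under a common axes condition, which covers normal covariates with single-index censoring, we prove that the efficiency is at most
$$c_d(\eta)=(1-\eta^{1/d})^2(1-\eta)^{-2/d}$$
in every such model. The constant is exact, and the original inverse regression equations approach it. For general covariates and conditionally independent censoring, the bound holds with an extra factor $4^{1/d}$, so the best possible efficiency is asymptotic to $\{\log(1/\eta)/d\}^2$. If censoring is independent of the covariates, the best possible efficiency falls to $\{e^{3/2}\log(1/\eta)/(16d)\}^d$, up to factors depending only on $\eta$.

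**Keywords:** Sufficient Dimension Reduction; Survival Analysis; Estimating Equations; Semiparametric Efficiency; Singular Value Inequalities.

## 1 Introduction

Sufficient dimension reduction for a failure time $T$ seeks a matrix $B\in\mathbb R^{p\times d}$, $d<p$, such that $T$ depends on the covariates $X$ only through $B^{\rm T}X$. A basic case is the multiple-index proportional hazards model
$$\lambda(u\mid X)=\lambda_0(u)\,r(B^{\rm T}X),\tag{1}$$
with unknown baseline hazard $\lambda_0$ and unknown link $r$. The model of Cox (1972) has $d=1$ and an exponential link. The target is the column space of $B$, and $d$ is called the structural dimension.

Inverse regression was introduced by Li (1991), adapted to censoring by Li et al. (1999), and recast as a semiparametric method by Ma and Zhu (2012). Sun et al. (2019) derived counting process estimating equations that need no model for censoring. Their equations are indexed by a function $\alpha(u,X)$. The choices that they implement multiply $X$ by a function of time, which avoids estimating the gradient of the hazard, and they ask for other constructions of $\alpha$. Zhao et al. (2022) estimate that gradient and attain the semiparametric bound. Neither paper bounds the loss from using the simpler equations.

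The closest negative results that we know concern uncensored sliced inverse regression with normal covariates. Under a slice stability condition, Huang et al. (2023) bound the $d$th eigenvalue of ${\rm cov}\{E(X\mid T)\}$ by a multiple of $(\log d)/d$. They also prove exponential decay, with high probability, when the link is drawn from a Gaussian process. Their minimax bounds, like those of Lin et al. (2021), are over classes defined by that eigenvalue, and inverse regression is rate optimal in such classes. These results do not say how much of the information available at a given distribution inverse regression can use.

In this paper we answer that question for counting process equations under (1), assuming a uniform lower bound $\eta$ on the probability of remaining at risk. Our upper bounds hold at every distribution satisfying the assumptions, even when the time weights are chosen with knowledge of that distribution. First, we find the exact ceiling under a common axes condition and show that the weights of Sun et al. approach it. Second, we remove that condition at the cost of a factor $4^{1/d}$, and extend the bound to arbitrary covariate functions. Last, we show that the ceiling decays factorially in $d$ under covariate-independent censoring. The relative efficiency of inverse regression can therefore be far greater when censoring depends on the covariates than when there is no censoring.

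## 2 Estimating equations and their efficiency

### 2.1 Semiparametric estimating equations

Let $C$ be the censoring time, $Y=\min(T,C)$, $N(u)=1(Y\le u,T\le C)$ and $Y(u)=1(Y\ge u)$. Follow-up ends at $\tau$. Put $\Lambda_0(u)=\int_0^u\lambda_0$ and $dM(u)=dN(u)-Y(u)\lambda(u\mid X)\,du$. Time integrals are over $[0,\tau]$.

We normalize $B=(I_d,B_\ell^{\rm T})^{\rm T}$ and write $Z=B^{\rm T}X$. The vector $X_\ell$ holds the last $q=p-d$ covariates, and the parameter ${\rm vec}(B_\ell)$ has dimension $D=dq$. For any function $f$, let
$$\tilde f(u)=f-E\{f\mid Y(u)=1,Z\}.$$
The equations of Sun et al. are sample versions of $E\int\tilde\alpha\,dM=0$, with $\alpha$ arranged as a vector.

At a distribution satisfying (1), the efficient score of the dimension reduction model is $\int\tilde s\,dM$, where $s=\nabla\log r(Z)\otimes X_\ell$ (Zhao et al., 2022). Define
$$\mathcal I=E\int\tilde s\tilde s^{\rm T}dN,\qquad G=-E\int\tilde\alpha\tilde s^{\rm T}dN,\qquad \Sigma_A=E\int\tilde\alpha\tilde\alpha^{\rm T}dN .$$
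Thus $\mathcal I$ is the efficient information and $\Sigma_A$ is the covariance of the estimating function. The matrix $G$ is its Jacobian, because $dM$ has conditional mean zero and $Y(u)\tilde\alpha$ is orthogonal to functions of $Z$.

The generalized method of moments with a positive definite weight $\Omega$ has sandwich covariance
$$V_\alpha=(G^{\rm T}\Omega G)^{-1}G^{\rm T}\Omega\Sigma_A\Omega G(G^{\rm T}\Omega G)^{-1}.$$
Sun et al. take $\Omega=I$. We study
$${\rm eff}(\alpha)=\{\det(\mathcal I V_\alpha)\}^{-1/D},\tag{2}$$
which is set to zero if $G$ has rank below $D$. An efficient estimator needs this fraction of the sample to give confidence ellipsoids of the same volume. The value does not depend on the parametrization.

Our theorems concern the matrices in (2). They apply to any estimator with asymptotic covariance $V_\alpha$, for any $\Omega$. We do not revisit the smoothing conditions needed for asymptotic normality.

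### 2.2 Forward and inverse regression

**Definition 1.** The function $\alpha$ has *width* $m$ if $\tilde\alpha(u)=W(u)\tilde a(u)$ for some $a(X)\in\mathbb R^m$ and some deterministic matrix function $W$. It is *first-order* if this holds with $a=X_\ell$. Both $a$ and $W$ may depend on the true distribution.

**Example 1.** Since $B^{\rm T}\tilde X=0$, the vector $\tilde X$ is a linear function of $\tilde X_\ell$. Hence every $\alpha=Xw(u)^{\rm T}$ is first-order, however many components $w$ has. Forward regression uses $w=1$ or $w(u)=E\{XY(u)\}$. Inverse regression uses
$$\varphi(u)=E\{X\mid dN(u)=1\}-E\{X\mid Y(u)=1\}.$$

**Definition 2.** The *common axes condition* holds if one nonsingular matrix $Q$ makes $Q\,E\{r(Z)Y(u)\tilde X_\ell\tilde X_\ell^{\rm T}\}\,Q^{\rm T}$ diagonal for all $u\le\tau$.

**Example 2.** The condition always holds when $p=d+1$. It also holds when $X$ is nondegenerate normal and censoring depends on $X$ only through $Z$ and one further linear index. Indeed, write $X_\ell=E(X_\ell\mid Z)+Q^{-1}\xi$, with $\xi$ standard normal and independent of $Z$, so that the further index is a function of $(Z,\xi_1)$. Given $Z$ and $Y(u)=1$, the coordinates of $\xi$ remain independent.

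## 3 Efficiency bounds

**Assumption 1.** Model (1) holds with $r$ positive and continuously differentiable, and $C$ is independent of $T$ given $X$. For some $\eta\in(0,1)$, ${\rm pr}(Y\ge\tau\mid X)\ge\eta$ almost surely.

**Assumption 2.** The quantities $E\{r(Z)(\|a\|^2+\|s\|^2)\}$ and $\int\|W\|^2d\Lambda_0$ are finite. The matrices $\mathcal I$ and $E\{r(Z)\,{\rm cov}(a\mid Z)\}$ are nonsingular.

The last part of Assumption 1 is the uniform version of the usual positivity condition. The last part of Assumption 2 excludes redundant components of $a$. Write $L=\log(1/\eta)$ and, for real $t\ge1$,
$$c_t(\eta)=\frac{(1-\eta^{1/t})^2}{(1-\eta)^{2/t}}.$$

Stack $a$ and $s$ into one vector $f$, and let $A(u)=E\{r(Z)Y(u)\tilde f\tilde f^{\rm T}\}$, with blocks $A^{aa},A^{as},A^{sa},A^{ss}$. Then $\mathcal I=\int A^{ss}d\Lambda_0$. Put
$$J=\int A^{sa}(A^{aa})^{-1}A^{as}\,d\Lambda_0 .$$
The following lemma turns the problem into one about monotone paths of matrices.

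**Lemma 1.** *Under Assumptions 1 and 2, $A(u)$ is nonincreasing in the positive semidefinite order and $A(\tau)\succeq\eta A(0)$. If $G$ has rank $D$, then $V_\alpha^{-1}\preceq J$. If $J$ is nonsingular, equality holds for $W=A^{sa}(A^{aa})^{-1}$.*

We now state the main result.

**Theorem 1 (Exact ceiling).** *Let $p>d\ge2$.*

(i) *Under Assumptions 1 and 2 and the common axes condition, every first-order $\alpha$ satisfies*
$${\rm eff}(\alpha)\le c_d(\eta).$$
*If $G$ has rank $D$, there is also a subspace of dimension $(d-1)q$ on which $v^{\rm T}V_\alpha v\ge\coth^2(L/4)\,v^{\rm T}\mathcal I^{-1}v$.*

(ii) *The supremum of ${\rm eff}(X\varphi^{\rm T})$ over these models equals $c_d(\eta)$. This remains true if we require $X\sim N(0,I_p)$, a constant baseline hazard, a smooth compactly supported $\log r$, and a smooth censoring survival function depending only on $(u,Z)$.*

Other time weights may improve on $\varphi$ in a particular model, but they cannot raise its ceiling. The next theorem drops the common axes condition and allows any covariate functions.

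**Theorem 2 (General covariates and censoring).** *Under Assumptions 1 and 2, let $\alpha$ have width $m<D$, and put $t=D/m$. Then*
$${\rm eff}(\alpha)\le\min\Big\{4^{1/t}c_t(\eta),\ \big(1-\eta^{1/(t-1)}\big)^{2-2/t}\Big\}<1 .$$

For first-order equations, $t=d$. Their greatest efficiency under Assumptions 1 and 2 therefore lies between $c_d(\eta)$ and $4^{1/d}c_d(\eta)$. For fixed $\eta$, it is asymptotic to $(L/d)^2$ as $d\to\infty$, uniformly in $p>d$.

The construction for Theorem 1(ii) uses censoring to remove different subjects at different times. Without this mechanism the ceiling is much lower. Define
$$g_d(\eta)=\Big\{\prod_{k=0}^{d-1}\frac{(L/16)^k}{k!}\Big\}^{2/d}.$$
Stirling's formula gives $g_d(\eta)\sim\{8/(\pi L)\}\{e^{3/2}L/(16d)\}^d$ as $d\to\infty$.

**Theorem 3 (Independent censoring).** *Let $p>d\ge2$. Consider all first-order $\alpha$ and all models satisfying Assumptions 1 and 2 in which $C$ is independent of $(T,X)$. Then*
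$$\eta^2g_d(\eta)\le\sup{\rm eff}(\alpha)\le16\eta^{-2}g_d(\eta).$$
*The lower bound holds already with no censoring before $\tau$.*

**Remark 1.** Some restriction on the hazard is necessary. If $\log\lambda(u\mid X)=\gamma_0(u)+\gamma(u)^{\rm T}Z$, as in the second simulation setting of Sun et al., the efficient score is itself first-order. Uniform positivity, however, can be weakened. Theorems 1(i) and 2 use it only through the averaged inequality $A(\tau)\succeq\eta A(0)$.

## 4 Numerical examples

Table 1 evaluates the exact ceiling.

**Table 1.** Values of $c_d(\eta)$.

| $\eta$ | $d=2$ | $d=3$ | $d=4$ | $d=6$ |
|---|---|---|---|---|
| 0.5 | 0.172 | 0.068 | 0.036 | 0.015 |
| 0.2 | 0.382 | 0.200 | 0.123 | 0.060 |
| 0.1 | 0.519 | 0.308 | 0.202 | 0.105 |
| 0.01 | 0.818 | 0.620 | 0.470 | 0.288 |

Consider a two-index model satisfying the conditions of Theorem 1(i), in which each subject has at least an even chance of being at risk at $\tau$. Whatever the link and the time weights, the efficiency is below 17.2%. On a subspace of half the parameter dimension, variances exceed the semiparametric bound more than 33-fold.

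The bounds become weak when $\eta$ is very small. They therefore say little about designs with extreme hazard ratios and unrestricted follow-up, such as the third and fourth settings of Sun et al.

## 5 Discussion

Under proportional hazards, the gradient of the log hazard varies between subjects and is constant in time. Time weights can distinguish its directions only through changes in the risk set, and positivity limits the total change. The theorems quantify this limit.

They also show what a better construction of $\alpha$ requires. Since $4^{1/t}c_t(\eta)\le4L^2/\{(1-\eta)t\}^2$, efficiency $\varepsilon$ under Assumptions 1 and 2 needs width
$$m\ge\frac{(1-\eta)\sqrt\varepsilon}{2L}\,d(p-d).$$
The number of covariate functions must thus be proportional to the number of parameters, however many time weights are used. The second-order functions suggested by Sun et al. escape the ceiling: when $\log r$ is quadratic, $s$ is a polynomial of degree two in $X$.

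We have not determined whether the factor $4^{1/t}$ in Theorem 2 can be removed. The lower bound in Theorem 3 uses the optimal time weights, and we do not claim it for $\varphi$. The singular value decomposition method of Sun et al. has a different influence function in general and is not covered.

# Supplementary Material

Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are padded with zeros. A contraction is a matrix of operator norm at most one.

## A Reduction to a matrix problem

### A.1 Proof of Lemma 1

For each vector $v$,
$$v^{\rm T}A(u)v=\min_g E\big[r(Z)Y(u)\{v^{\rm T}f-g(Z)\}^2\big].$$
The process $Y(u)$ is nonincreasing, $Y(0)=1$, and $E\{Y(\tau)\mid X\}\ge\eta$. This proves both assertions about $A$. In particular, $(A^{aa})^{-1}$ is bounded.

The rest is the standard optimal instrument argument (Chamberlain, 1987). Let $W_1=-(G^{\rm T}\Omega G)^{-1}G^{\rm T}\Omega W$ and $W_2=A^{sa}(A^{aa})^{-1}$. Then
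$$\begin{pmatrix}V_\alpha&I_D\\ I_D&J\end{pmatrix}=\int\begin{pmatrix}W_1\\W_2\end{pmatrix}A^{aa}\begin{pmatrix}W_1\\W_2\end{pmatrix}^{\rm T}d\Lambda_0\succeq0,$$
so $V_\alpha$ is nonsingular and $J\succeq V_\alpha^{-1}$. For $W=W_2$ we have $-G=\Sigma_A=J$. ∎

### A.2 Discretization

We bound the eigenvalues of $\mathcal I^{-1}J$ and their product. A monotone matrix path has countably many discontinuities. By dominated convergence, it suffices to treat step functions with values $A_1\succeq\cdots\succeq A_n\succeq\eta A_1$ on intervals of $\Lambda_0$-measure $\mu_1,\dots,\mu_n>0$. Adding $\epsilon\eta^{(j-1)/n}I$ to $A_j$, and letting $\epsilon\to0$ at the end, makes all these inequalities strict.

Set $A_{n+1}=\eta A_1$ and
$$K_{ij}=\begin{cases}1,&j\le i,\\ \eta,&j>i,\end{cases}\qquad M_i=\frac{A_i-A_{i+1}}{1-\eta}\succ0 .$$
Telescoping gives $A_j=\sum_iK_{ij}M_i$. Write
$$\pi_i=M_i^{aa},\qquad b_j=A_j^{aa}=\sum_iK_{ij}\pi_i,\qquad \nu_i=\sum_jK_{ij}\mu_j,$$
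and let $P$ have the $m\times m$ blocks
$$P_{ij}=K_{ij}(\mu_j/\nu_i)^{1/2}\pi_i^{1/2}b_j^{-1/2}.$$

Stack the blocks $\nu_i^{1/2}\pi_i^{-1/2}M_i^{as}$ into a matrix $F$. The $j$th block of $P^{\rm T}F$ is $\mu_j^{1/2}b_j^{-1/2}A_j^{as}$, so $J=F^{\rm T}PP^{\rm T}F$. Taking Schur complements in $M_i$ gives $\mathcal I=\sum_i\nu_iM_i^{ss}\succeq F^{\rm T}F$. By the Courant–Fischer theorem, the $j$th largest eigenvalue of $\mathcal I^{-1}J$ is at most $\sigma_j(P)^2$. Hence
$$\det(\mathcal I^{-1}J)\le\prod_{j\le D}\sigma_j(P)^2.\tag{3}$$

For complex block vectors $x$ and $y$, the Cauchy–Schwarz inequality also gives
$$\sum_{i,j}|x_i^*P_{ij}y_j|\le\Big(\sum_{i,j}\frac{K_{ij}\mu_j}{\nu_i}\|x_i\|^2\Big)^{1/2}\Big(\sum_{i,j}K_{ij}\|\pi_i^{1/2}b_j^{-1/2}y_j\|^2\Big)^{1/2}=\|x\|\,\|y\|.\tag{4}$$

## B Proof of Theorem 1

### B.1 The upper bound

**Lemma 2.** *If $m=1$, then for every integer $k\ge1$,*
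$$\prod_{j\le k}\sigma_j(P)\le\kappa_k:=\frac{(1-\eta^{1/k})^k}{1-\eta}.$$

The constant $\kappa_2=\tanh(L/4)$ is the classical one of Birkhoff (1957) and Hopf (1963). For general $k$ we use compound matrices, following the approach of Gantmacher and Krein (2002) to Green's kernels.

*Proof.* We may assume $k\le n$. The product is the norm of the $k$th compound of $P$. Its entry at the $k$-subsets $\mathbf i,\mathbf j$ is
$$\det K_{\mathbf{ij}}\,\{\mu_{\mathbf j}\pi_{\mathbf i}/(\nu_{\mathbf i}b_{\mathbf j})\}^{1/2},$$
where $\mu_{\mathbf j}=\prod_{j\in\mathbf j}\mu_j$, and similarly for the other factors. By the Schur test, its squared norm is at most
$$\Big(\max_{\mathbf i}\sum_{\mathbf j}|\det K_{\mathbf{ij}}|\frac{\mu_{\mathbf j}}{\nu_{\mathbf i}}\Big)\Big(\max_{\mathbf j}\sum_{\mathbf i}|\det K_{\mathbf{ij}}|\frac{\pi_{\mathbf i}}{b_{\mathbf j}}\Big).\tag{5}$$

Fix $i_1<\dots<i_k$ and put $i_0=0$. Let $v_l\in\mathbb R^k$ consist of $l-1$ entries $\eta$ followed by ones. On the selected rows, column $j$ of $K$ equals $v_l$ if $i_{l-1}<j\le i_l$, and equals $\eta v_1$ if $j>i_k$. A nonzero minor uses exactly one multiple of each $v_l$, and $\det(v_1,\dots,v_k)=(1-\eta)^{k-1}$. Therefore
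$$\begin{aligned}\sum_{\mathbf j}|\det K_{\mathbf{ij}}|\mu_{\mathbf j}&=(1-\eta)^{k-1}\Big(\sum_{j\le i_1}\mu_j+\eta\sum_{j>i_k}\mu_j\Big)\prod_{l=2}^k\ \sum_{i_{l-1}<j\le i_l}\mu_j\\&=(1-\eta)^{-1}(\nu_{i_1}-\eta\nu_{i_k})\prod_{l=2}^k(\nu_{i_l}-\nu_{i_{l-1}}).\end{aligned}$$

After division by $\nu_{\mathbf i}$, this is $(1-\eta)^{-1}\prod_l(1-x_l)$, where $x_1=\eta\nu_{i_k}/\nu_{i_1}$ and $x_l=\nu_{i_{l-1}}/\nu_{i_l}$ for $l\ge2$. These numbers lie in $(0,1)$ and have product $\eta$. Concavity of $y\mapsto\log(1-e^{-y})$ bounds the first factor of (5) by $\kappa_k$. Transposing $K$ and reversing both indices leaves it unchanged, so the second factor has the same bound. ∎

*Proof of Theorem 1(i).* Replacing $a$ by $Qa$ leaves $J$ unchanged. We may therefore take all $b_j$ and $\pi_i$ diagonal. Then $P$ is a direct sum of $q$ matrices covered by Lemma 2.

Suppose that the $l$th summand supplies $k_l$ of the $D$ largest singular values, so that $\sum_l k_l=dq$. The function $\psi(k)=k\log(1-e^{-L/k})$, with $\psi(0)=0$, is concave because it is the perspective of a concave function. Thus
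$$\prod_{j\le D}\sigma_j(P)\le(1-\eta)^{-q}\exp\Big\{\sum_l\psi(k_l)\Big\}\le\kappa_d^{\,q}.$$
Lemma 1 and (3) give ${\rm eff}(\alpha)\le\kappa_d^{2/d}=c_d(\eta)$.

Each scalar summand maps the vector with entries $(\mu_jb_j)^{1/2}$ to the vector with entries $(\pi_i\nu_i)^{1/2}$, which has the same length. By (4), its first singular value is one, so its second is at most $\kappa_2$. At most $q$ eigenvalues of $\mathcal I^{-1}J$ can therefore exceed $\tanh^2(L/4)$. Since $V_\alpha\succeq J^{-1}$, the second assertion follows. ∎

### B.2 Proof of Theorem 1(ii)

Take $\tau=1$, $B=(I_d,0)^{\rm T}$ and $X\sim N(0,I_p)$. Use the scalar notation of A.2 with $n=d$ and probability vectors $\mu_j\propto\eta^{-j/d}$ and $\pi_i\propto\eta^{i/d}$. Summing geometric series gives
$$\frac{\mu_j}{\nu_j}=\frac{\pi_j}{b_j}=\frac{1-\eta^{1/d}}{1-\eta}.\tag{6}$$

*Step 1: a limiting configuration.* Divide $[0,1]$ into consecutive intervals $U_j$ of lengths $\mu_j$. Choose $\gamma$ so that the region $\mathcal R_i$ on which the $i$th term of $h_0(z)=\max_i(z_i+\gamma_i)$ is largest has probability $\pi_i$. Such a $\gamma$ is obtained by minimizing $E\max_i(Z_i+\gamma_i)-\sum_i\pi_i\gamma_i$, which is coercive on $\{\sum_i\gamma_i=0\}$.

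On $\mathcal R_i$, the gradient $\nabla h_0$ is the $i$th unit vector. Put $K_0(u,z)=K_{ij}$ on $U_j\times\mathcal R_i$. This function is nonincreasing in $u$ and equals one on $U_1$.

*Step 2: a smooth link.* For $h\in C_c^\infty(\mathbb R^d)$, let $\Phi(h)$ have $j$th column ${\rm cov}_j\{Z,h(Z)\}$. The covariance is taken under the normal law reweighted by $K_0(u,\cdot)/b_j$, $u\in U_j$, whose mean we call $\bar z_j$.

The linear map $\Phi$ is onto $\mathbb R^{d\times d}$. Indeed, if a matrix with columns $v_j$ is orthogonal to its range, then $\sum_jK_{ij}v_j^{\rm T}(z-\bar z_j)/b_j=0$ on the interior of each $\mathcal R_i$. Differentiating in $z$ and using $\det K\ne0$ gives $v_j=0$ for all $j$.

Choose $h_1$ with $\Phi(h_1)=I$. For any $h$, the matrix $\Phi(h+th_1)$ is nonsingular for all small $t\ne0$. Smooth compactly supported functions are dense in the Gaussian Sobolev space. We can therefore make $E\|\nabla h-\nabla h_0\|^2$ arbitrarily small while keeping $\Phi(h)$ nonsingular. Fix such an $h$.

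*Step 3: the models.* Extend $K_0$ constantly beyond the two ends of $[0,1]$, and mollify it at scale $\epsilon$ to obtain $K_\epsilon$. Set
$$r=e^{\epsilon h},\qquad\lambda_0=\epsilon,\qquad {\rm pr}(C\ge u\mid X)=K_\epsilon(u,Z)^{1-\sqrt\epsilon}\quad(0\le u\le1).$$
For small $\epsilon$ this is a valid censoring law, and
$${\rm pr}(Y\ge1\mid X)\ge\eta^{1-\sqrt\epsilon}e^{-\epsilon\sup r}\ge\eta.$$
The common axes condition holds by Example 2.

The vector $X_\ell$ is independent of $(Z,T,C)$. Hence $\tilde X=(0,X_\ell^{\rm T})^{\rm T}$, and only the first $d$ coordinates $\varphi_Z$ of $\varphi$ can be nonzero. The system reduces to the $D$ functions $\varphi_Z\otimes X_\ell$ and is exactly identified, so $\Omega$ has no effect. Moreover,
$$\varphi_Z(u)=\frac{{\rm cov}\{Z,r(Z)\mid Y\ge u\}}{E\{r(Z)\mid Y\ge u\}}.$$
As $\epsilon\to0$, the vector $\varphi_Z(u)/\epsilon$ converges boundedly to the $j$th column of $\Phi=\Phi(h)$ for almost every $u\in U_j$.

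*Step 4: the efficiency.* Let $F_h$ have $j$th row $E\{K_0(u,Z)\nabla h^{\rm T}\}$, $u\in U_j$. The reduced matrices $G$, $\Sigma_A$ and $\mathcal I$ are Kronecker products with $I_q$. Dominated convergence gives
$${\rm eff}(X\varphi^{\rm T})^d\longrightarrow\frac{\det\{\Phi\,{\rm diag}(\mu_j)F_h\}^2}{\det\{\Phi\,{\rm diag}(\mu_jb_j)\Phi^{\rm T}\}\ \det\int E(K_0\nabla h\nabla h^{\rm T})\,du}.$$
The matrix $\Phi$ cancels. As $\nabla h\to\nabla h_0$, we have $F_h\to K^{\rm T}{\rm diag}(\pi_i)$, and the last integral tends to ${\rm diag}(\pi_i\nu_i)$. Both limits are nonsingular, so Assumption 2 holds for $h$ close to $h_0$ and small $\epsilon$. By (6), the ratio tends to
$$(\det K)^2\prod_j\frac{\mu_j\pi_j}{\nu_jb_j}=(1-\eta)^{2d-2}\Big(\frac{1-\eta^{1/d}}{1-\eta}\Big)^{2d}=c_d(\eta)^d.\qquad∎$$

## C Proof of Theorem 2

When the matrices $b_j$ do not commute, the calculation of minors in Lemma 2 is unavailable. We use an inequality for triangular contractions instead. Its proof uses Cholesky factorization in place of inner–outer factorization, an idea from Arveson (1967). It was suggested by the geometric mean inequality for the Riesz projection discussed by Brevig et al. (2018).

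### C.1 An inequality for triangular contractions

**Lemma 3.** *Let $S$ be a real block lower triangular contraction, with an even number of block rows and square blocks of equal size. Let $\Theta=(S_{2i,2j-1})_{i,j}$. For every integer $k\ge1$,*
$$\prod_{j\le k}\sigma_j(\Theta)\le\big(1-|\det S|^{1/k}\big)^k .$$

*Proof.* Write $\sigma_j=\sigma_j(\Theta)$. By continuity, and excluding trivial cases, assume that $\|S\|<1$, $\det S\neq0$ and $\theta=(\prod_{j\le k}\sigma_j)^{1/k}>0$. Define
$$\phi(x)=-\log(1-\theta)+\frac{\theta}{1-\theta}\log\frac x\theta,\qquad\phi(0)=-\infty .$$
Since $-\log(1-x)$ is convex in $\log x$, we have $\phi(x)\le-\log(1-x)$ on $(0,1)$.

*Step 1: a factorization.* Put $\xi_j=\sigma_j$ if $\phi(\sigma_j)>0$, and $\xi_j=\theta$ otherwise. Then $\sigma_j\le\xi_j<1$ and $\xi_j>0$. Let $\Xi_1$ be the symmetric matrix with eigenvalues $\xi_j$ on the right singular vectors of $\Theta$, and let $\Xi_0=\Xi_1^{-1}\Theta^{\rm T}\Theta$. Thus $0\preceq\Xi_0\preceq\Xi_1\prec I$.

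Factor $\Xi_1^2=O^{\rm T}O$, with $O$ lower triangular with positive diagonal. Then $O=U\Xi_1$ for an orthogonal $U$. The matrix $H=\Theta O^{-1}$ is a block lower triangular contraction, and $H^{\rm T}\Theta=U\Xi_0$.

Let $\hat H$ have the shape of $S$, with $H_{ij}$ in block $(2i,2j-1)$ and zeros elsewhere. It is strictly block lower triangular. Hua (1955) proved that $|\det(S_1-S_2)|\le|\det(I-S_2^{\rm T}S_1)|$ for real square contractions $S_1,S_2$. Hence
$$|\det S|=|\det(S-\hat H)|\le|\det(I-\hat H^{\rm T}S)|=\det(I-U\Xi_0).\tag{7}$$

*Step 2: a comparison.* We claim that
$$\frac{\det(I-U\Xi_0)}{\det(I-\Xi_0)}\le\frac{\det(I-U\Xi_1)}{\det(I-\Xi_1)}.\tag{8}$$
Along the segment $\Xi=\Xi_0+t(\Xi_1-\Xi_0)$, the logarithm of this ratio has derivative
$${\rm tr}\big[\{(I-\Xi)^{-1}-(U^{\rm T}-\Xi)^{-1}\}(\Xi_1-\Xi_0)\big].$$
It suffices to show that the matrix in braces has a nonnegative quadratic form.

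Given $v$, put $x=(U^{\rm T}-\Xi)^{-1}v$ and $y=U^{\rm T}x-x$. Then $v=y+(I-\Xi)x$, and $\|x+y\|=\|x\|$ gives $y^{\rm T}x=-\|y\|^2/2$. Since $(I-\Xi)^{-1}\succeq I$,
$$v^{\rm T}(I-\Xi)^{-1}v-v^{\rm T}x=y^{\rm T}(I-\Xi)^{-1}y+y^{\rm T}x\ge\|y\|^2/2\ge0.$$
This proves (8).

*Step 3: conclusion.* The matrix $O$ is triangular, $0<O_{jj}<1$, and $\prod_j O_{jj}=\prod_j\xi_j$. Therefore
$$-\log\det(I-O)\ge\sum_j\phi(O_{jj})=\sum_j\phi(\xi_j).$$
Together with (7) and (8), this gives
$$-\log|\det S|\ge\sum_j\big\{\phi(\xi_j)+\log(1-\xi_j)-\log(1-\sigma_j^2/\xi_j)\big\}.$$
The $j$th term equals $\phi(\sigma_j)$ when that number is positive. Otherwise it equals $-\log(1-\sigma_j^2/\theta)\ge0$. The sum is thus at least $\sum_{j\le k}\phi(\sigma_j)=-k\log(1-\theta)$, which is the assertion. ∎

### C.2 Application to $P$

The matrix $P$ is triangular apart from a term of rank $m$. We repeat the time interval $k$ times to reduce the effect of that term.

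*Step 1: repetition.* Put $\nu_0=\eta\nu_n$, and extend the sequences by $\nu_{j+n}=\nu_j/\eta$ and $b_{j+n}=\eta b_j$. For $1\le j\le n$ we have $\nu_j-\nu_{j-1}=(1-\eta)\mu_j$ and $b_j-b_{j+1}=(1-\eta)\pi_j$. Define
$$R_{ij}=\{(\nu_j-\nu_{j-1})/\nu_i\}^{1/2}(b_i-b_{i+1})^{1/2}b_j^{-1/2}.$$
Let $R^{(k)}=(R_{ij})_{i,j\le kn}$, which has rank at most $m$. Let $\Theta^{(k)}$ be its block lower triangular part, including the diagonal. Set
$$P(z)=\Theta^{(1)}+\frac{\eta z}{1-\eta z}R^{(1)},\qquad C_k=\Theta^{(k)}+\frac{\eta^k}{1-\eta^k}R^{(k)} .$$
Then $P(1)=P$. For $|z|=1$, each block of $P(z)$ is the corresponding block of $P$ times a scalar of modulus at most one. Thus (4) gives $\|P(z)\|\le1$.

Partition $C_k$ into $k\times k$ blocks of order $nm$. We have $R_{i+n,j}=\eta R_{ij}$ and $R_{i,j+n}=R_{ij}/\eta$. Hence every diagonal block is $\Theta^{(1)}+\eta^kR^{(1)}/(1-\eta^k)$, and block $(l,l')$ for $l\ne l'$ is $\eta^{(l-l')\bmod k}R^{(1)}/(1-\eta^k)$. So $C_k$ is block circulant, and it is unitarily similar to $\bigoplus_{\omega^k=1}P(\omega)$. In particular, $\|C_k\|\le1$.

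*Step 2: embedding in a triangular contraction.* For $j\le kn$, define the contractions
$$\Gamma_{2j-1}=(\nu_{j-1}/\nu_j)^{1/2}I_m,\qquad\Gamma_{2j}=b_{j+1}^{1/2}b_j^{-1/2}.$$
Starting from $x_0=0$, map $(v_l)_{l\le2kn}$ to $(y_l)_{l\le2kn}$ by
$$\begin{pmatrix}x_l\\y_l\end{pmatrix}=\begin{pmatrix}\Gamma_l&(I-\Gamma_l\Gamma_l^{\rm T})^{1/2}\\(I-\Gamma_l^{\rm T}\Gamma_l)^{1/2}&-\Gamma_l^{\rm T}\end{pmatrix}\begin{pmatrix}x_{l-1}\\v_l\end{pmatrix}.$$
Each of these matrices is orthogonal, so the resulting map $S$ is a contraction. It is block lower triangular, with
$$|\det S|=\prod_l|\det\Gamma_l|=\eta^{km}.$$
For $j\le i$, multiplying along the recursion gives
$$S_{2i,2j-1}=\{(\nu_j-\nu_{j-1})/\nu_i\}^{1/2}(I-\Gamma_{2i}^{\rm T}\Gamma_{2i})^{1/2}b_i^{1/2}b_j^{-1/2}.$$
The matrix $(I-\Gamma_{2i}^{\rm T}\Gamma_{2i})^{1/2}b_i^{1/2}$ has Gram matrix $b_i-b_{i+1}$. Thus $S_{2i,2j-1}=Q_iR_{ij}$ with $Q_i$ orthogonal, and Lemma 3 applies to the singular values of $\Theta^{(k)}$.

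The rank bound gives $\sigma_{j+m}(C_k)\le\sigma_j(\Theta^{(k)})$. Since $\|C_k\|\le1$,
$$\prod_{j\le kD}\sigma_j(C_k)\le\big\{1-\eta^{km/(kD-m)}\big\}^{kD-m}.\tag{9}$$
Taking $k=1$ and using (3) and Lemma 1 proves the second bound in Theorem 2.

*Step 3: letting $k$ grow.* We may assume $\sigma_D(P)>0$. Let $U$ and $V$ contain the first $D$ left and right singular vectors of $P$, and put
$$\chi(z)=(1-\eta z)^m\det\{U^{\rm T}P(z)V\}.$$
Since $R^{(1)}$ has rank at most $m$, this is a polynomial of degree at most $m$. Write it as $c\prod_l(z-\zeta_l)$. No root equals one, because $\chi(1)=(1-\eta)^m\prod_{j\le D}\sigma_j(P)>0$.

The direct sum of the matrices $U^{\rm T}P(\omega)V$ is a compression of $\bigoplus_\omega P(\omega)$ between two subspaces of dimension $kD$. Hence
$$|c|^k\prod_l|1-\zeta_l^k|=\prod_{\omega^k=1}|\chi(\omega)|\le(1-\eta^k)^m\prod_{j\le kD}\sigma_j(C_k).$$
By Dirichlet's approximation theorem, there is a sequence $k\to\infty$ along which $\zeta_l^k\to\zeta_l\ne1$ for every root on the unit circle. Take $k$th roots along this sequence and use (9) to obtain
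$$|c|\prod_l\max(1,|\zeta_l|)\le(1-\eta^{m/D})^D .$$
Finally, $|1-\zeta_l|\le2\max(1,|\zeta_l|)$, so
$$\prod_{j\le D}\sigma_j(P)\le2^m(1-\eta)^{-m}(1-\eta^{m/D})^D .$$
Raising this to the power $2/D$ and using (3) and Lemma 1 proves the first bound. ∎

## D Proof of Theorem 3

Let $\Delta(x)=\prod_{i<j}(x_j-x_i)$. The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) states that, for $x,y\in\mathbb R^k$,
$$\det(e^{-Lx_iy_j})=\frac{(-L)^{k(k-1)/2}\Delta(x)\Delta(y)}{\prod_{l<k}l!}\,\Psi_k(x,y),\tag{10}$$
where $\Psi_k(x,y)=E\exp[-L\,{\rm tr}\{U^*{\rm diag}(x)U\,{\rm diag}(y)\}]$ and $U$ is Haar distributed on the unitary group.

### D.1 The upper bound

**Lemma 4.** *For each $k\ge0$ there are continuous functions $f_l,\psi_l$ on $[0,1]$ such that*
$$\Big|e^{-Lxy}-\sum_{l=1}^kf_l(x)\psi_l(y)\Big|\le\epsilon_ke^{-Lxy}\quad(0\le x,y\le1),\qquad\epsilon_k=\frac4\eta\,\frac{(L/16)^k}{k!}.$$

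*Proof.* The case $k=0$ is immediate. Otherwise let $t=(t_1,\dots,t_k)$ be the Chebyshev nodes in $(0,1)$. Their monic polynomial $\omega$ satisfies $|\omega|\le2\cdot4^{-k}$ on $[0,1]$.

The matrix $(e^{-Lt_it_j})$ is nonsingular by (10). Border it with the row for $x$ and the column for $y$. The resulting Schur complement has the form $e^{-Lxy}-\sum_{l\le k}f_l(x)\psi_l(y)$, and it equals the ratio of the two determinants. Shifting the row arguments by $x$ and the column arguments by $y$ only rescales rows and columns. Applying (10) after this shift shows that the ratio is
$$e^{-Lxy}\,\frac{(-L)^k\omega(x)\omega(y)}{k!}\cdot\frac{\Psi_{k+1}\{(t-x,0),(t-y,0)\}}{\Psi_k(t-x,t-y)}.$$

In the last numerator, the trace involves only the leading $k\times k$ corner of $U^*{\rm diag}(t-x,0)U$. The law of this corner is unitarily invariant. The numerator therefore equals $E\Psi_k(\rho,t-y)$, where $\rho$ lists the eigenvalues of the corner.

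Both $\rho$ and $t-x$ interlace the numbers $(t-x,0)$, whose range has length at most one. After ordering, $\|\rho-(t-x)\|_1\le1$. Since $|t_j-y|\le1$, the function $\log\Psi_k(\cdot,t-y)$ is $L$-Lipschitz in this norm. The last fraction is thus at most $e^L=1/\eta$. ∎

Now suppose that $C$ is independent of $(T,X)$. Then $\tilde f=f-E(f\mid Z)$ does not depend on time. Put $x=\Lambda_0(u)/\Lambda_0(\tau)$ and $y=\Lambda_0(\tau)r(Z)/L$. Both lie in $[0,1]$ by Assumption 1, and
$$A(u)={\rm pr}(C\ge u)\,E\{r(Z)e^{-Lxy}\tilde f\tilde f^{\rm T}\}.$$

Let $v$ satisfy the $kq$ linear conditions $E\{r(Z)\psi_l(y)\tilde a\tilde s^{\rm T}\}v=0$, $l\le k$. Lemma 4 and the Cauchy–Schwarz inequality give, for every $w$ and $u$,
$$|w^{\rm T}A^{as}v|\le\epsilon_k(w^{\rm T}A^{aa}w)^{1/2}(v^{\rm T}A^{ss}v)^{1/2}.$$
Maximizing over $w$ and integrating yields $v^{\rm T}Jv\le\epsilon_k^2\,v^{\rm T}\mathcal Iv$. The eigenvalues of $\mathcal I^{-1}J$ numbered $kq+1,\dots,(k+1)q$ are therefore at most $\epsilon_k^2$. By Lemma 1,
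$${\rm eff}(\alpha)\le\Big(\prod_{k<d}\epsilon_k\Big)^{2/d}=16\eta^{-2}g_d(\eta).$$

### D.2 The lower bound

Take $\tau=1$, $\lambda_0=L$, $B=(I_d,0)^{\rm T}$ and no censoring before $\tau$. Let $t_1,\dots,t_d$ be the Chebyshev nodes in $(0,1)$, and choose distinct points $z_i\in\mathbb R^d$. Choose a smooth $r$ with values in $(0,1)$ and bounded $\nabla\log r$, such that $r(z_i)=t_i$ and $\nabla\log r(z_i)$ is the $i$th unit vector.

Let $Z$ be a mixture of the laws $N(z_i,\epsilon I)$, with weights proportional to $1/t_i$. Let $X_\ell$ be standard normal and independent of $Z$. Assumptions 1 and 2 hold for small $\epsilon$. Use the optimal weights of Lemma 1.

Write $v(u)=(e^{-Lut_i})_{i\le d}$. As $\epsilon\to0$, up to one common positive factor,
$$A^{aa}\to d^{-1}\sum_iv_i(u)\,I_q,\qquad A^{sa}\to d^{-1}v(u)\otimes I_q,\qquad A^{ss}\to d^{-1}{\rm diag}\{v(u)\}\otimes I_q .$$
Since $v_i\le1$, Andréief's identity gives
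$$\lim_{\epsilon\to0}{\rm eff}(\alpha)^d\ge d^{-d}\det\int vv^{\rm T}du=\frac{d^{-d}}{d!}\int_{[0,1]^d}\{\det(e^{-Lu_jt_i})\}^2du .$$
By (10) and $\Psi_d\ge\eta^d$, this is at least
$$\eta^{2d}\prod_{k<d}\Big(\frac{L^k}{k!}\Big)^2\cdot\frac{\Delta(t)^2}{d^d}\cdot\frac1{d!}\int_{[0,1]^d}\Delta(u)^2du .$$

The last two factors are the moment determinants of the uniform laws on the nodes and on $[0,1]$. Each is the product of the squared norms of the monic orthogonal polynomials of degree below $d$. These squared norms equal one for $k=0$. For $1\le k<d$ they are, respectively,
$$2\cdot16^{-k}\qquad\text{and}\qquad\Big\{(2k+1)\binom{2k}{k}^2\Big\}^{-1}.$$
Both are at least $16^{-k}$, the second by induction on $k$. The limit is therefore at least $\{\eta^2g_d(\eta)\}^d$. ∎

## References

Arveson, W. B. (1967). Analyticity in operator algebras. *Amer. J. Math.* **89**, 578–642.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.* **85**, 219–227.

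Brevig, O. F., Ortega-Cerdà, J., Seip, K. and Zhao, J. (2018). Contractive inequalities for Hardy spaces. arXiv:1706.00738.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Econometrics* **34**, 305–334.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Statist. Soc.* B **34**, 187–220.

Gantmacher, F. R. and Krein, M. G. (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems*, revised edition. AMS Chelsea.

Harish-Chandra (1957). Differential operators on a semisimple Lie algebra. *Amer. J. Math.* **79**, 87–120.

Hopf, E. (1963). An inequality for positive linear integral operators. *J. Math. Mech.* **12**, 683–692.

Hua, L.-K. (1955). Inequalities involving determinants. *Acta Math. Sinica* **5**, 463–470.

Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

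Itzykson, C. and Zuber, J.-B. (1980). The planar approximation. II. *J. Math. Phys.* **21**, 411–421.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86**, 316–327.

Li, K.-C., Wang, J.-L. and Chen, C.-H. (1999). Dimension reduction for censored regression data. *Ann. Statist.* **27**, 1–23.

Lin, Q., Li, X., Huang, D. and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *Ann. Statist.* **49**, 1–20.

Ma, Y. and Zhu, L. (2012). A semiparametric approach to dimension reduction. *J. Amer. Statist. Assoc.* **107**, 168–179.

Sun, Q., Zhu, R., Wang, T. and Zeng, D. (2019). Counting process-based dimension reduction methods for censored outcomes. *Biometrika* **106**, 181–196. arXiv:1704.05046.

Zhao, G., Ma, Y. and Lu, W. (2022). Efficient estimation for dimension reduction with censored survival data. *Statist. Sinica* **32**, 2359–2380.
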